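# Logical Equivariance Forces Position Blindness in Row-Major Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer reads a grid one row at a time, so rotating the grid can change its answer. Hong et al. (2026) proved that a single relative-score attention head respects the symmetries of the square only if its offsets collapse to two or three classes. They left open whether a full model can learn the symmetry. We prove that on large grids the collapse holds end to end, at every fixed depth, and for approximate symmetry. If the cell predictions of a fixed model differ by at most $\delta$ across the eight views, then the model is within $3\delta+\varepsilon$ of a predictor that ignores position, apart from checkerboard colour on odd grids. This holds for arbitrary bounded relative scores at all but a bounded number of grid sizes in each range $[M,2M)$, and the resulting logarithmic count of exceptions is optimal. The result covers local attention, causal masks, and ancestral masked-diffusion sampling with any number of steps. With standard RoPE there are no large exceptional sizes, even if the model is retrained at each size with any width, provided its sensitivity stays below a small power of the size. On random grids, any accuracy gained from context must appear as disagreement between views.

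## 1 Introduction

A board and its transpose pose the same problem, but their row-major strings look unrelated. Hong et al. (2026) found that diffusion language models often solve a Sudoku in one orientation and fail in another. They call the missing property *logical equivariance*. They also proved that an exactly equivariant head can distinguish only zero from nonzero offsets and, on odd grids, even from odd offsets.

That theorem concerns one head, exact symmetry, and a prescribed action on hidden states. Its authors note that several heads and layers might cooperate to produce an equivariant function, and they turn to training on randomized presentations. This raises a prior question: does the architecture contain an equivariant model that uses the geometry of the grid?

We answer this question for large grids and models of bounded, or slowly growing, sensitivity. Such models can use position in many ways. They can read horizontal neighbours, detect periodic patterns, and tell the top of the grid from the bottom. We show that equivariance forces them to give up all of these.

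The contributions are:

- **End-to-end rigidity.** Up to a factor of six and a small additive error, the equivariance defect of a model equals its distance from position blindness. A fixed model escapes at only $O(\log n)$ of the first $n$ sizes, whatever its relative scores (Theorem 4.1).
- **No escape by retraining.** With standard rotary frequencies, the conclusion holds at every large size, uniformly over widths and weights with sensitivity at most $n^\gamma$ (Theorem 4.3).
- **Accuracy forces inconsistency.** On grids with independent cells, disagreement under one transposition bounds the accuracy that a model can gain from context (Theorem 4.4).
- **Sharpness.** The exceptional sizes, the polynomial limit on sensitivity, the one-dimensional index, and the checkerboard class are all necessary (Proposition 5.1).

## 2 Related Work

**Equivariance of layers and networks.** Parameter sharing and compatible positional encodings make individual layers equivariant (Ravanbakhsh et al., 2017; Romero & Cordonnier, 2021). Shahverdi et al. (2026) derive layerwise from end-to-end equivariance under an identifiability assumption. Ông & Bökman (2026) study the structure of equivariant multi-head attention. The closest result is the single-head theorem of Hong et al. (2026), where the even–odd dichotomy originates. Our hypothesis concerns only approximate agreement of outputs on discrete inputs, and it assumes nothing about identifiability.

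**Limits of positional encodings.** Wen et al. (2026) separate shift-invariant encodings from two-dimensional RoPE for one-layer copying. Li et al. (2026) use recurrence of rotary phases and Diophantine properties of $\pi$ to study recognition of regular languages. Bounded logits are known to limit attention to individual distant tokens (Hahn, 2020; Veličković et al., 2025). That effect alone does not give rigidity, since a two-dimensional head with the same bounds is equivariant and uses position.

**Tools.** Our local approximation is a propagation-of-chaos argument (Sznitman, 1991). Blumer et al. (2026) use a related description of mixed local and global RoPE layers to study long generations. Obtaining almost periods from large Fourier coefficients is Bogolyubov's method (Tao & Vu, 2006, Chapter 4). The new steps are to compose row shuffles in three views and to classify the arithmetic obstructions to their mixing.

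## 3 Logical Equivariance and Position Blindness

### 3.1 Row-major models

Let $N=n^2$. Identify the cell $(r,c)\in\{0,\dots,n-1\}^2$ with the position $p(r,c)=nr+c$. An input $x$ assigns to each cell a symbol from a finite alphabet. Write $\mathrm{TV}$ for total variation distance.

An **$(L,\Lambda)$-model**, with sensitivity $\Lambda\ge2$, has states $z_i$ in the unit ball of $\mathbb R^D$. It starts from an embedding of $x_i$ and applies $L$ layers of the following two types.

A *local layer* sets $z_i'=G\big((z_{i+d})_{|d|\le\Lambda},\xi_i\big)$, with fixed padding outside the string. The optional noise $\xi_i$ is i.i.d. over positions and fresh in each layer. We require
$$\mathbb E|G(z,\xi)-G(\tilde z,\xi)|\le\Lambda\sum_d|z_d-\tilde z_d|.$$

A *global layer* sets $z_i'=G(z_i,o_i^1,o_i^2,\dots)$, using at most $\Lambda$ heads of the form
$$o_i=\frac{\sum_j w_{j-i}(z_i,z_j)V(z_j)}{\sum_j w_{j-i}(z_i,z_j)},\qquad 0\le w_d\le1,\qquad w_d\ge1/\Lambda\ \text{ for } d\le0 .$$
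Here $V$ takes values in the unit ball, and $G$, $V$ and each $w_d$ are $\Lambda$-Lipschitz in each argument. The dependence of $w_d$ on the offset $d\in\mathbb Z$ is arbitrary.

A readout maps the final state to a probability vector and is $\Lambda$-Lipschitz into $\mathrm{TV}$. Its expectation over the noise is the *cell prediction* $F(x)_i$.

Softmax attention with relative scores $\ell_d$ has $w_d=\exp(\ell_d-\sup\ell)$, so $\log\Lambda$ bounds the range of the global logits. A causal mask sets $w_d=0$ for $d>0$. After rescaling, the class contains every fixed transformer built from bounded Lipschitz relative scores, sliding-window heads, MLPs, residual connections, and normalization with a positive stabilizing constant.

### 3.2 Equivariance defect and blind predictors

Let $\|F(x)-F'(x)\|=N^{-1}\sum_u\mathrm{TV}(F(x)_u,F'(x)_u)$. For a permutation $g$ of the cells, put $(gx)_{gu}=x_u$ and $F^g(x)_u=F(gx)_{gu}$. The **equivariance defect** is
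$$\delta_n=\max_{g\in D_4}\max_x\|F^g(x)-F(x)\|.$$
Substituting $hx$ for $x$ gives $\|F^g(x)-F^h(x)\|\le\delta_n$ for all $g,h\in D_4$. Equivariance of the full output law on every input implies $\delta_n=0$.

For odd $n$, the *colour* of $(r,c)$ is $r+c \bmod 2$. For even $n$, all cells have the same colour. A predictor $\Psi$ is **blind** if $\Psi(x)_u$ depends only on $x_u$, the colour of $u$, and the symbol counts in each colour class. Define
$$B_n=\inf_{\Psi\text{ blind}}\ \max_x\|F(x)-\Psi(x)\|.$$

Blind predictors commute with every colour-preserving permutation, including those in $D_4$. Hence $\delta_n\le2B_n$. They cannot solve spatial problems. On an $n\times n$ Sudoku, a blind predictor gives all blanks of one colour the same law, so it fills at most $2n$ blanks correctly in expectation.

## 4 End-to-End Rigidity

### 4.1 Arbitrary relative scores

**Theorem 4.1 (End-to-end serialization rigidity).** *For all $L,\Lambda,D$ and $\varepsilon>0$ there is a constant $C$ with the following property. For every $(L,\Lambda)$-model of width $D$ and every integer $M\ge1$,*
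$$\tfrac12\delta_n\le B_n\le3\delta_n+\varepsilon \tag{1}$$
*for all but at most $C$ sizes $n\in[M,2M)$.*

At the remaining sizes, consistency under eight symmetries implies consistency, up to $6\delta_n+2\varepsilon$, under *every* colour-preserving rearrangement of the cells. A model can therefore fit the symmetry at isolated sizes, but it cannot retain both symmetry and geometry across sizes.

The conclusion also holds after decoding. The $T$-step *ancestral sampler* assigns each masked cell an independent uniform step in $\{1,\dots,T\}$. At that step, it fills the cell by sampling from the denoiser's prediction on the current grid.

**Corollary 4.2 (Masked-diffusion sampling).** *Fix a noise-free model with $w_d\ge1/\Lambda$ for all $d$, and use it as the denoiser. Let $F$ be the cell marginals of the ancestral sampler, run for any number $T_n$ of steps at size $n$. Then the conclusion of Theorem 4.1 holds for $F$, with $C$ independent of $(T_n)$.*

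Here $\delta_n$ refers to the sampler's outputs. The denoiser need not be equivariant.

### 4.2 Rotary scores with size-specific weights

Let $\mathbb T=\mathbb R/\mathbb Z$, and let $\|\cdot\|$ denote distance to $0$ in $\mathbb T$, or its maximum over coordinates in $\mathbb T^k$. For $\theta\in\mathbb T^k$, a head is **$\theta$-rotary** if
$$w_d(q,z)=b_d\,f(d\theta,q,z),\qquad \sum_d|b_{d+1}-b_d|\le\Lambda,$$
where $b_d$ and $f$ lie in $[0,1]$ and $f$ is $\Lambda$-Lipschitz in its first argument. This includes RoPE (Su et al., 2024), together with causal masks and bucketed biases.

Call $\theta$ *Diophantine* if, for some $C$ and all $m\in\mathbb Z^k$, the number $\|m\cdot\theta\|$ is either $0$ or at least $(2+|m|)^{-C}$. This holds whenever the rotation angles are algebraic, as in standard RoPE (Appendix A.6).

**Theorem 4.3 (Rotary rigidity).** *Fix $L$ and a Diophantine $\theta$. There are $\gamma>0$ and $n_0$ such that, for every $n\ge n_0$, every $(L,\Lambda)$-model with $\theta$-rotary heads and $\Lambda\le n^\gamma$ satisfies*
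$$B_n\le3\delta_n+n^{-\gamma}.$$
*The weights, width and alphabets may depend arbitrarily on $n$.*

The bound is uniform over weights, so it applies to the result of any training procedure that stays in this class.

### 4.3 Accuracy and consistency on random grids

The defect $\delta_n$ is a worst case over inputs. For independent cells, there is a version that uses only the data distribution. Let $\tau$ denote transposition.

**Theorem 4.4 (Independent views).** *Fix $L$. There are $\gamma>0$ and $n_0$ such that the following holds for $n\ge n_0$ and every $(L,\Lambda)$-model with $\Lambda\le n^\gamma$, even one tuned to $n$. Let $X$ have i.i.d. cells and let $u$ be a uniform cell. There are random probability vectors $Z,Z'$, conditionally i.i.d. given $X_u$, with*
$$\mathbb E\,\mathrm{TV}(F(X)_u,Z)+\mathbb E\,\mathrm{TV}(F^\tau(X)_u,Z')\le n^{-\gamma}.$$
*Consequently, for any cell-wise target,*
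$$\mathrm{Acc}(F)\le\mathrm{Acc}_0+\mathbb E\|F(X)-F^\tau(X)\|+2n^{-\gamma}, \tag{2}$$
*where $\mathrm{Acc}$ is expected cell accuracy and $\mathrm{Acc}_0$ is the best accuracy of a rule that sees only $X_u$.*

For example, make each cell a wall with probability $1/2$, and ask whether at least three of its four neighbours are walls. Up to boundary terms, $\mathrm{Acc}_0=11/16$. One local layer reaches $13/16$ in every view by reading the two horizontal neighbours. Running it on a uniformly random view, as in Hong et al. (2026), is exactly equivariant and keeps accuracy $13/16$. By (2), a model in the class with that accuracy has disagreement at least $1/8-o(1)$. Training therefore cannot reproduce what this inference-time symmetrization achieves.

### 4.4 How the proof works

Replace each row of the string by a nearby substring, at a random displacement that is an almost period of every head. Local layers rarely cross a cut, and global layers see nearly the same averages. Predictions therefore travel with the copied cells.

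Equivariance permits the same operation in the mirrored and transposed views, at a total cost of $3\delta_n$. After these three shuffles, neighbouring cells come from nearly independent uniform locations of the correct colour. The original prediction at a cell is thus close to one made in a random context, which is a blind prediction.

Mixing can fail only if one plane wave is visible in all three views. Apart from the constant and checkerboard waves, a given triple of frequencies permits this at boundedly many sizes in $[M,2M)$.

## 5 Sharpness

**Proposition 5.1.** *Each of the following occurs with one global layer and a binary alphabet.*

1. *For a fixed model, some $\varepsilon>0$ and some integer $a$, the upper bound in (1) fails at every size $n=a^j$, $j\ge1$.*
2. *With a size-specific rotary head and $\Lambda=n^3$, one can have $\delta_n=O(1/n)$ and $B_n=\Omega(1)$.*
3. *With one fixed head indexed by two-dimensional displacement, one can have $\delta_n=0$ and $B_n=\Omega(1)$ for all large $n$.*
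4. *For odd $n$, a fixed row-major head can have $\delta_n=0$ while its prediction depends on colour by $\Omega(1)$.*

The first example attains the logarithmic number of exceptions. The second has logit range $3\log n$, so Theorem 4.3 identifies the correct order of the threshold. The third separates two-dimensional from one-dimensional relative scores at every fixed depth.

## 6 Limitations and Discussion

The results are asymptotic. Their constants are large and give no useful bound for a trained model on a $9\times9$ board. We do not claim that the factor $3$ is optimal.

Theorems 4.1 and 4.3 measure consistency over all grids, including those that are not valid puzzles. All errors are averaged over cells, so a single distinguished output position is not controlled. We use the serialization of the theorem of Hong et al. (2026), with one token per cell and no delimiters. Absolute position tables, confidence-ordered decoding and long chains of thought are not covered.

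## 7 Conclusion

The collapse to two or three offset classes is a property of the whole row-major architecture. On large grids, depth and training cannot make a low-sensitivity model both equivariant and aware of geometry, except at isolated sizes. Two-dimensional indexing, sufficiently sharp attention, and symmetrization at inference each avoid the obstruction.

## A Proofs

Write $e(t)=\exp(2\pi it)$, and let $\operatorname{avg}_i$ be the average over positions. The notation $O^*(\zeta)$ means at most $C\Lambda^C\zeta^{1/C}$, where $C$ depends only on $L$.

Put $R=\lceil L\Lambda\rceil$, and let the *window* $W_i$ consist of the positions within distance $R$ of $i$. We assume $R<n/4$, since otherwise the $O^*$ bounds below are trivial.

### A.1 A local approximation

For each head, set $H_d(q,z)=w_d(q,z)\,(1,V(z))$. This kernel has norm at most $\sqrt2$ and is $O(\Lambda)$-Lipschitz. The output $o_i$ is the ratio of the two components of
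$$U_i=\operatorname{avg}_jH_{j-i}(z_i,z_j).$$

The denominator is at least $(i+1)/(N\Lambda)$. If $\tilde U_i$ is another average of such kernels with positive denominator, its ratio $\tilde o_i$ therefore satisfies
$$|o_i-\tilde o_i|\le\min\Big\{2,\ \frac{2\Lambda N}{i+1}|U_i-\tilde U_i|\Big\}.$$
Splitting at $i+1=\rho N$ and optimizing $\rho$ gives
$$\operatorname{avg}_i\mathbb E|o_i-\tilde o_i|\le4\Big(\Lambda\operatorname{avg}_i\mathbb E|U_i-\tilde U_i|\Big)^{1/2}. \tag{3}$$

Let $X$ be a random input. Define *local states* $\bar z_i(y,\xi)$, for any input $y$, by the model's recursion with one change. Each sum $U_i$ is replaced by
$$\bar U_i=\operatorname{avg}_j\mathbb E^*H_{j-i}(\bar z_i,\bar z_j^*).$$
Here $\bar z_j^*$ is the incoming local state computed on an independent copy of $(X,\xi)$, and $\mathbb E^*$ averages over that copy.

By induction, $\bar z_i$ depends only on the symbols and noise in $W_i$. Let $\Phi^X(y)_i$ be its expected readout. The denominator bound, and hence (3), also holds for $\bar U_i$.

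**Lemma A.1 (Localization).** *Let $Y$ be a random input, independent of the noise. Suppose that, on average over $(i,j,j')$, the law of $(Y_{W_i},Y_{W_j},Y_{W_{j'}})$ is within total variation $\zeta$ of the product of the laws of $X_{W_i},X_{W_j},X_{W_{j'}}$. Then*
$$\mathbb E\|F(Y)-\Phi^X(Y)\|=O^*(\zeta+1/N).$$

*Proof.* Run both recursions on $(Y,\xi)$. Let $\epsilon_l=\operatorname{avg}_i\mathbb E|z_i-\bar z_i|$ after layer $l$, so that $\epsilon_0=0$. A local layer gives $\epsilon_{l+1}\le3\Lambda^2\epsilon_l$.

In a global head, replacing $z$ by $\bar z$ changes $U_i$ by $O(\Lambda\epsilon_l)$ on average. The remaining difference from $\bar U_i$ is $\operatorname{avg}_j\Gamma_{ij}$, where
$$\Gamma_{ij}=H_{j-i}(\bar z_i,\bar z_j)-\mathbb E^*H_{j-i}(\bar z_i,\bar z_j^*).$$

Suppose the three windows are disjoint and their symbols have the product law. Given the symbols and noise in $W_i$, the vectors $\Gamma_{ij}$ and $\Gamma_{ij'}$ are then independent and centred. Windows overlap for an $O(R/N)$ fraction of triples, so
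$$\operatorname{avg}_i\mathbb E\big|\operatorname{avg}_j\Gamma_{ij}\big|^2=\operatorname{avg}_{i,j,j'}\mathbb E\langle\Gamma_{ij},\Gamma_{ij'}\rangle=O(\zeta+R/N).$$
Now (3) gives $\epsilon_{l+1}=O^*(\epsilon_l+\zeta+1/N)$. Iterate over the layers and apply the readout. ∎

### A.2 Predictions follow shuffled rows

An integer $a$ is an **$\eta$-period** if, for every head and all arrays of states $z,z'$,
$$\operatorname{avg}_i\big|\operatorname{avg}_j(H_{j-i+a}-H_{j-i})(z_i,z'_j)\big|\le\eta. \tag{4}$$
For $\eta<1/2$, a probability measure $\beta$ on $\mathbb Z\cap[-\eta N,\eta N]$ is **$\eta$-admissible** if the difference of two independent samples is an $\eta$-period with probability at least $1-\eta$.

A *row shuffle* draws $t_0,\dots,t_{n-1}$ independently from $\beta$ and sets $\alpha(i)=i+t_r\bmod N$ for $i$ in row $r$. The map $\alpha$ need not be injective. If $i$ is uniform and independent of $\alpha$, then $\alpha(i)$ is uniform.

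**Lemma A.2 (Shuffling).** *Let $\beta$ be $\eta$-admissible, let $X$ be independent of $\alpha$, and put $X'=X\circ\alpha$. Then*
$$\operatorname{avg}_i\mathbb E\,\mathrm{TV}\big(\Phi^{X'}(X')_i,\Phi^X(X)_{\alpha(i)}\big)=O^*(\eta+1/n). \tag{5}$$
*Moreover, for every fixed $x$,*
$$\operatorname{avg}_i\mathbb E\,\mathrm{TV}\big(F(x\circ\alpha)_i,F(x)_{\alpha(i)}\big)=O^*(\eta+1/n). \tag{6}$$

*Proof.* Let $\bar z$ and $\bar z'$ be the local states for $X$ and $X'$. Let $(S_ty)_i=y_{i+t}$, with positions taken modulo $N$. For an independent $t\sim\beta$, define after layer $l$
$$\epsilon_l=\operatorname{avg}_i\mathbb E\big|\bar z'_i(S_tX,S_t\xi)-\bar z_{i+t}(X,\xi)\big|.$$
Then $\epsilon_0=0$. A local layer applies the same map with the same noise on both sides, unless $i$ or $i+t$ is within $\Lambda$ of an end of the string. Thus $\epsilon_{l+1}=O(\Lambda^2\epsilon_l+\Lambda/N)$.

Consider a global head. For all but an $O(R/n)$ fraction of $j$, the window $W_j$ lies in one row. On such a window, $(X',\xi)$ has the law of $(S_sX,S_s\xi)$ with $s\sim\beta$. Up to average error $O(\Lambda\epsilon_l+R/n)$, the sum used by $\bar z'_i$ is therefore
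$$\operatorname{avg}_j\mathbb E_s\mathbb E^*H_{j-i}(\bar z_{i+t},\bar z^*_{j+s}).$$

Put $i'=i+t$ and $j'=j+s$ modulo $N$. Each wraps around for at most an $\eta$ fraction of indices. When neither wraps, $j-i=j'-i'+(t-s)$. Apply (4) for fixed $s,t,\bar z,\bar z^*$. By admissibility, the displayed sum is within $O(\eta)$ on average of the sum used by $\bar z_{i'}$.

By (3), $\epsilon_{l+1}=O^*(\epsilon_l+\eta+1/n)$. Iterating, and using again that most windows lie in one row, proves (5).

For (6), take $X=x$. Lemma A.1 applies to $x$ itself with $\zeta=0$. It applies to $x\circ\alpha$, as its own reference input, with $\zeta=O(R/n)$, because windows meeting disjoint sets of rows are independent. Combine these two approximations with (5). ∎

### A.3 Shuffling in three views

Let $\sigma(r,c)=(r,n-1-c)$ and $\tau(r,c)=(c,r)$. For $g\in\{1,\sigma,\tau\}$, put $\alpha_g=g^{-1}\circ\alpha\circ g$, using three independent row shuffles.

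Let $Q_g(u,v)=\Pr(\alpha_g(u)=v)$. Let $\Pi(u,\cdot)$ be uniform on the colour class of $u$. These matrices are doubly stochastic, and $\Pi$ is an orthogonal projection. Define
$$\mathrm{mix}(\beta)=\operatorname{avg}_u\mathrm{TV}\big((Q_\tau Q_\sigma Q_1)(u,\cdot),\Pi(u,\cdot)\big).$$

**Proposition A.3 (Mixing implies rigidity).** *If $\beta$ is $\eta$-admissible and $\max_t\beta(t)\le K/N$, then*
$$B_n\le3\delta_n+O^*\big(\eta+K/n+\mathrm{mix}(\beta)\big).$$

*Proof.* Note that $K\ge1$. Fix $x$ and put
$$Y_1=x\circ\alpha_1,\qquad Y_2=Y_1\circ\alpha_\sigma,\qquad Y_3=Y_2\circ\alpha_\tau.$$
Then $Y_3=x\circ\bar\alpha$, where $\bar\alpha=\alpha_1\circ\alpha_\sigma\circ\alpha_\tau$.

*Step 1: transport the prediction.* Since $g(y\circ\alpha_g)=(gy)\circ\alpha$, estimate (6) also holds with $F^g$ and $\alpha_g$ in place of $F$ and $\alpha$.

Let $u$ be uniform, $v=\alpha_\tau(u)$ and $v'=\alpha_\sigma(v)$. Then $v$ is uniform and independent of $(\alpha_1,\alpha_\sigma)$, and $v'$ is uniform and independent of $\alpha_1$. Consider the sequence
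$$F(Y_3)_u,\quad F^\tau(Y_3)_u,\quad F^\tau(Y_2)_v,\quad F^\sigma(Y_2)_v,\quad F^\sigma(Y_1)_{v'},\quad F(Y_1)_{v'},\quad F(x)_{\bar\alpha(u)}.$$
The expected distances between consecutive terms are alternately at most $\delta_n$ and $O^*(\eta+1/n)$. Hence
$$\mathbb E\,\mathrm{TV}\big(F(Y_3)_u,F(x)_{\bar\alpha(u)}\big)\le3\delta_n+O^*(\eta+1/n). \tag{7}$$

*Step 2: the origins are nearly independent.* Take $O(R)$ cells in distinct columns. The map $\alpha_\tau$ moves them independently. The maps $\alpha_\sigma$ and $\alpha_1$ also move them independently whenever they currently occupy distinct rows.

An independent move lands in any specified row with probability at most $K/n$. So the images of these cells under $\bar\alpha$ can be coupled to independent walks with kernel $Q_\tau Q_\sigma Q_1$, with failure probability $O(R^2K/n)$.

The cells of one window have distinct columns. So do the cells of three windows, except for an $O(R/n)$ fraction of triples. On average over windows or triples, their images are therefore within total variation
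$$\zeta=O\big(R^2K/n+R\,\mathrm{mix}(\beta)\big)$$
of independent uniform cells of the respective colours.

*Step 3: construct a blind predictor.* Let $X$ have independent cells, each drawn from the symbol frequencies of $x$ on its colour class. Then $\Phi^X$ depends on $x$ only through these frequencies.

By Step 2 and Lemma A.1, we may replace $F(Y_3)_u$ in (7) by $\Phi^X(Y_3)_u$, at cost $O^*(\zeta)$. Both arguments of $\mathrm{TV}$ are now functions of $\bar\alpha$ on $W_u$. At further cost $\zeta$, we may replace these images by independent uniform cells of the respective colours. This gives
$$\mathbb E\,\mathrm{TV}\big(\Phi^X(X^{u\leftarrow x_a})_u,F(x)_a\big)\le3\delta_n+O^*(\eta+\zeta).$$
Here $a$ is a uniform cell, $u$ is uniform in its colour class, and $X^{u\leftarrow x_a}$ is $X$ with entry $u$ replaced by $x_a$.

Define $\Psi(x)_a=\mathbb E[\Phi^X(X^{u\leftarrow x_a})_u\mid a]$. This predictor is blind. Convexity of $\mathrm{TV}$ gives the required bound on $\|F(x)-\Psi(x)\|$, uniformly in $x$. ∎

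### A.4 Resonances between views

Define unit vectors $\chi^g_\varphi(u)=N^{-1/2}e(\varphi\,p(gu))$. Up to constant phases, these are plane waves in $(r,c)$. Their frequencies for $g=1,\sigma,\tau$ are, respectively,
$$(n\varphi,\varphi),\qquad(n\varphi,-\varphi),\qquad(\varphi,n\varphi). \tag{8}$$
For $\varphi=(\varphi_1,\varphi_2,\varphi_3)\in\mathbb T^3$, put
$$\Delta_n(\varphi)=\big|\langle\chi^\tau_{\varphi_3},(I-\Pi)\chi^\sigma_{\varphi_2}\rangle\big|\cdot\big|\langle\chi^\sigma_{\varphi_2},\chi^1_{\varphi_1}\rangle\big|\le1.$$

**Lemma A.4 (Fourier bound).** *Let $\beta$ be a probability measure on the even integers in $[-\eta N,\eta N]$, with $\eta<1/2$. Suppose $\beta(t)=N^{-1}\int e(\varphi t)\,d\nu(\varphi)$ for a positive measure $\nu$ of mass $K$. Then $\beta\le K/N$ and*
$$\mathrm{mix}(\beta)\le3\eta+\tfrac12\int\Delta_n\,d\nu^{\otimes3}.$$

*Proof.* The representation gives $\beta\le K/N$ and shows that $\beta$ is symmetric. Write $|J|_1=N^{-1}\sum_{u,v}|J(u,v)|$. Multiplication by a doubly substochastic matrix does not increase this norm.

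Let $P_g(u,v)=\beta(p(gv)-p(gu))$. This is $Q_g$ with the wrapping moves removed, so $|Q_g-P_g|_1\le\eta$. Since the shifts are even, $P_g$ preserves colour. Hence $|P_g\Pi-\Pi|_1\le\eta$ and $|\Pi P_g-\Pi|_1\le\eta$. It follows that
$$2\,\mathrm{mix}(\beta)=|Q_\tau Q_\sigma Q_1-\Pi|_1\le6\eta+|P_\tau(I-\Pi)P_\sigma P_1|_1.$$
Substitute $P_g=\int\chi^g_\varphi(\chi^g_\varphi)^*\,d\nu$. Every entry of the last matrix has modulus at most $N^{-1}\int\Delta_n\,d\nu^{\otimes3}$. ∎

**Lemma A.5 (Resonance conditions).** *There is an absolute constant $C_0$ for which the following hold.*

(a) *For every $\varphi$, $\ \Delta_n(\varphi)\le C_0\big(n\|2\varphi_2\|+n\|2\varphi_3\|+1/n\big)$.*

(b) *Suppose $1\le A\le n$ and $\Delta_n(\varphi)>C_0/A$. With $\lambda=\varphi_1+\varphi_2$, each of*
$$\|\lambda\|,\qquad\|n\lambda-2\varphi_3\|,\qquad\|2n\varphi_3+2\varphi_2\|,\qquad\|2n\varphi_2-2\varphi_3\| \tag{9}$$
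*is at most $A/n$.*

*Proof.* The *colour characters* are $1$ and, for odd $n$, also $(-1)^{r+c}$. Up to $O(1/N)$ in operator norm, $\Pi$ is the sum of the projections onto them.

(a) Let $\rho$ be the quantity in parentheses. Write $\varphi_l=j_l/2+y_l$ for $l=2,3$, with $j_l\in\{0,1\}$ and $|y_l|=\|2\varphi_l\|/2$. Up to constant phases and pointwise errors $O(\rho)$,
$$\sqrt N\chi^\sigma_{\varphi_2}=s_2\,e(ny_2r),\qquad\sqrt N\chi^\tau_{\varphi_3}=s_3\,e(ny_3c),$$
where $s_2=(-1)^{j_2(nr+c)}$ and $s_3=(-1)^{j_3(r+nc)}$.

The two exponential factors change by $O(\rho)$ between adjacent cells. Pairing adjacent cells shows that averaging either factor, or their quotient, against a nontrivial sign character gives $O(\rho)$.

Put $\mu=\operatorname{avg}_r e(ny_2r)\cdot\operatorname{avg}_c e(-ny_3c)$. Up to $O(\rho)$,
$$\langle\chi^\tau_{\varphi_3},\chi^\sigma_{\varphi_2}\rangle=\mu\,\mathbf 1[s_2=s_3],\qquad
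\langle\chi^\tau_{\varphi_3},\Pi\chi^\sigma_{\varphi_2}\rangle=\mu\,\mathbf 1[s_2=s_3\text{ is a colour character}].$$
The equality $s_2=s_3$ means $j_3\equiv nj_2$ and $j_2\equiv nj_3 \pmod 2$. For even $n$, this forces $j_2=j_3=0$. For odd $n$, it forces $j_2=j_3$. In both cases the common character is a colour character, so the main terms cancel.

(b) Two unit plane waves whose frequencies differ by $(y,y')$ have inner product of modulus at most $1/(2n\max\{\|y\|,\|y'\|\})$.

Both factors of $\Delta_n$ exceed $C_0/A$. By (8), the second factor gives
$$\|\varphi_1+\varphi_2\|,\ \|n(\varphi_1-\varphi_2)\|\le\frac{A}{2C_0n}.$$
For large $C_0$, the first factor leaves two possibilities. Either the two waves have inner product exceeding $C_0/(4A)$ in modulus, or each has such an inner product with the same normalized colour character. In either case,
$$\|n\varphi_2-\varphi_3\|,\ \|n\varphi_3+\varphi_2\|\le\frac{4A}{C_0n}.$$
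Since $n\lambda-2\varphi_3=n(\varphi_1-\varphi_2)+2(n\varphi_2-\varphi_3)$, the claim follows once $C_0\ge9$. ∎

**Lemma A.6 (Few resonant sizes).** *For $1\le A\le M$ and every $\varphi\in\mathbb T^3$, at most $O(A^4)$ sizes $n\in[M,2M)$ have $\Delta_n(\varphi)>5C_0/A$.*

*Proof.* We first prove a counting claim. Let $\lambda,\psi,y\in\mathbb T$ satisfy $\|\lambda\|\le A/M$ and $\|\psi\|\ge1/(AM)$. Then the conditions
$$\|n\lambda-\psi\|\le A/M,\qquad\|n\psi-y\|\le A/M \tag{10}$$
have $O(A^4)$ solutions $n\in[M,2M)$.

Represent $\lambda$ and $\psi$ in $[-1/2,1/2]$. The integer nearest to $n\lambda-\psi$ has $O(A)$ possible values. Let $h$ be the difference of two solutions with the same nearest integer. Then
$$|h|\le M,\qquad |h\lambda|\le2A/M,\qquad \|h\psi\|\le2A/M.$$
The first condition in (10) also gives $|\psi|\le2M|\lambda|+A/M$, so $|h\psi|\le5A$. Thus $h\psi$ lies in one of $O(A)$ intervals of length $4A/M$. Each interval admits at most $1+4A^2$ values of $h$, since $|\psi|\ge1/(AM)$. This proves the claim.

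Every size counted in the lemma satisfies the bounds on (9). There are three cases.

- If $\|2\varphi_3\|\ge1/(AM)$, apply the claim to $(\varphi_1+\varphi_2,\,2\varphi_3,\,-2\varphi_2)$.
- If $\|2\varphi_3\|<1/(AM)\le\|2\varphi_2\|$, apply it to $(-2\varphi_3,\,2\varphi_2,\,2\varphi_3)$.
- If both norms are below $1/(AM)$, Lemma A.5(a) gives $\Delta_n\le5C_0/A$, so no size is counted. ∎

### A.5 Arbitrary scores: proof of Theorem 4.1

The lower bound was noted in Section 3.2. Fix a small $\eta>0$. In this proof, constants may depend on $L,\Lambda,D,\eta$, but not on $M$ or the weights. We construct one measure $\beta$ for all $n\in[M,2M)$.

**Almost periods.** Choose a finite net of the state ball so fine that rounding the states changes the left side of (4) by at most $\eta/2$. Let $m$ be its size, and let $0<\kappa\le\eta$ be chosen below. For each head and each pair $(q,z)$ of net points, put
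$$\hat w(\varphi)=\sum_{|d|\le5M^2}w_d(q,z)\,e(-d\varphi).$$
Then $|\hat w|\le11M^2$, $\int|\hat w|^2\le11M^2$, and $|\hat w'|=O(M^4)$.

Around a point where $|\hat w|\ge\kappa M^2$, there is an arc of length $\Omega(\kappa M^{-2})$ on which $|\hat w|\ge\kappa M^2/2$. A maximal $M^{-2}$-separated set of such points therefore has size $O(\kappa^{-3})$. Let $S$ be the union of these sets over all heads and pairs.

Suppose $|a|\le\kappa M^2$ and $\|a\varphi\|\le\kappa$ for every $\varphi\in S$. Then $\|a\varphi\|\le2\kappa$ wherever $|\hat w(\varphi)|\ge\kappa M^2$. Consequently,
$$\sup_\varphi|\hat w(\varphi)|\,|e(a\varphi)-1|\le C_1\kappa M^2$$
with $C_1$ absolute. By Parseval's identity, the $N\times N$ matrix with entries $(w_{j-i+a}-w_{j-i})(q,z)$ has operator norm at most $C_1\kappa M^2$. The truncation is harmless because $N<4M^2$.

Apply this matrix to the indicator of $\{j:z'_j=z\}$ and use Cauchy–Schwarz. After rounding, each pair $(q,z)$ contributes at most $\sqrt2C_1\kappa$ to (4). Choose $\kappa$ so that $\sqrt2C_1m^2\kappa\le\eta/2$. Then every such $a$ is an $\eta$-period at every size in $[M,2M)$.

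**The shift distribution.** By the pigeonhole principle, there is a set $\mathcal B$ of even integers in $[0,\kappa M^2/2]$ with
$$|\mathcal B|\ge\tfrac14\kappa M^2\lceil2/\kappa\rceil^{-|S|}$$
such that $\|(b-b')\varphi\|\le\kappa/2$ for all $b,b'\in\mathcal B$ and $\varphi\in S$. Let $\beta$ be the law of the difference of two independent uniform elements of $\mathcal B$. It is $\eta$-admissible.

It also has the form required by Lemma A.4, with
$$d\nu_n=\frac{N}{|\mathcal B|^2}\Big|\sum_{b\in\mathcal B}e(-b\varphi)\Big|^2d\varphi.$$
Replacing $N$ by $4M^2$ gives a measure $\nu\ge\nu_n$ that does not depend on $n$. Its mass $K=4M^2/|\mathcal B|$ is bounded by a constant.

**Counting exceptions.** Let $1\le A\le M$ and $\mathcal E_n=\{\varphi:\Delta_n(\varphi)>5C_0/A\}$. Lemma A.6 gives
$$\sum_{n\in[M,2M)}\nu^{\otimes3}(\mathcal E_n)=O(A^4K^3).$$
Hence $\nu^{\otimes3}(\mathcal E_n)\le K^3/A$ outside a set of $O(A^5)$ sizes. At all other sizes,
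$$\int\Delta_n\,d\nu_n^{\otimes3}\le(5C_0+1)K^3/A.$$

Choose a constant $A$ that makes this at most $\eta$. If $M\ge\max\{A,K/\eta\}$, Lemma A.4 and Proposition A.3 give $B_n\le3\delta_n+O^*(\eta)$ at those sizes. The constants in $O^*$ do not depend on $\eta$, so the error is at most $\varepsilon$ when $\eta$ is small. For smaller $M$, the whole range contains only boundedly many sizes. ∎

### A.6 Rotary scores: proof of Theorem 4.3

Let $\kappa=n^{-\gamma_1}$, where $\gamma_1>0$ is small in terms of $\theta$, and let $n$ be large. Put $T=\lfloor\kappa N\rfloor$ and $J=\lceil\kappa^{-3}\rceil$. Adjoin the frequency $\theta_0=1/2$ to obtain $\tilde\theta\in\mathbb T^{k+1}$. This vector is still Diophantine, because $\|y\|\ge\|2y\|/2$ and $2y=0$ implies $y\in\{0,1/2\}$.

Define
$$\beta(t)=\frac1Z\Big(1-\frac{|t|}{T}\Big)_+\prod_{j=0}^k\cos^{2J}(\pi\theta_jt),$$
where $Z$ is the normalizer. The factor with $j=0$ restricts $\beta$ to even integers.

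**Spectrum.** The product equals $\sum_{|m|_\infty\le J}a_m\,e(t\,m\cdot\tilde\theta)$, where $a_m\ge0$, $\sum_ma_m=1$ and $a_0\ge(2J+1)^{-k-1}$.

The Fourier transform of the triangular factor is the Fejér kernel $\mathcal F\ge0$. It satisfies $\int\mathcal F=1$, $\mathcal F(0)=T$ and $\mathcal F(y)\le1/(4T\|y\|^2)$. Thus $Z\ge a_0T$, and Lemma A.4 applies with
$$d\nu=K\sum_ma_m\mathcal F(\varphi-m\cdot\tilde\theta)\,d\varphi,\qquad K=N/Z\le\kappa^{-C}.$$
Put $A=\sqrt n$ and $\Omega=\{m\cdot\tilde\theta:|m|_\infty\le J\}$. The mass of $\nu$ farther than $A/N$ from $\Omega$ is at most $K/(\kappa A)$.

**Admissibility.** Since $\cos^{2J}(\pi y)\le\exp(-\pi^2J\|y\|^2)$,
$$\Pr_{t\sim\beta}(\|t\theta\|>\kappa)\le(2J+1)^{k+1}\exp(-\pi^2/\kappa)\le\kappa.$$
For a rotary head, the left side of (4) is at most $\sqrt2\Lambda(|a|/N+\|a\theta\|)$. Hence $\beta$ is $\eta$-admissible with $\eta=6\Lambda\kappa$. This is below $1/2$ when $\gamma<\gamma_1$ and $n$ is large.

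**Absence of resonance.** Every nonzero element of $\Omega+\Omega$ has norm at least $\kappa^C$. For small $\gamma_1$, this exceeds $5A/n$.

Suppose each $\varphi_l$ is within $A/N$ of some $\omega_l\in\Omega$, and $\Delta_n(\varphi)>C_0/A$. Apply the bounds on the first three quantities in (9) in turn.

1. We have $\|\omega_1+\omega_2\|\le3A/n$. Thus $\omega_1+\omega_2=0$, and $\|\lambda\|\le2A/N$.
2. It follows that $\|2\varphi_3\|\le3A/n$. Thus $2\omega_3=0$, and $\|2\varphi_3\|\le2A/N$.
3. It follows that $\|2\varphi_2\|\le3A/n$. Thus $2\omega_2=0$, and $\|2\varphi_2\|\le2A/N$.

Lemma A.5(a) now gives $\Delta_n(\varphi)\le5C_0/\sqrt n$. This bound therefore holds whenever all three frequencies are within $A/N$ of $\Omega$. For small $\gamma_1$,
$$\int\Delta_n\,d\nu^{\otimes3}\le\frac{K^3(5C_0+3/\kappa)}{\sqrt n}\le\kappa,\qquad K/n\le\kappa.$$

Proposition A.3 gives $B_n\le3\delta_n+C\Lambda^Cn^{-\gamma_1/C}$. A sufficiently small $\gamma$ completes the proof. No constant depends on the width or the alphabets. ∎

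**Algebraic angles are Diophantine.** We use the following consequence of Mahler (1953). For each degree bound there is $C$ such that $|\pi-y|\ge(2H)^{-C}$ for every algebraic $y$ within that degree bound and of height at most $H$.

If the angles $2\pi\theta_j$ are algebraic, then $y=2\pi\,m\cdot\theta$ has bounded degree and height at most $(2+|m|)^C$. The integer $q$ nearest to $y/2\pi$ is $O(|m|)$. If $q\ne0$, apply Mahler's bound to $y/(2q)$. If $q=0$, either $y=0$ or Liouville's inequality bounds $|y|$ below by an inverse polynomial in $2+|m|$.

### A.7 Random grids: proof of Theorem 4.4

Both $X$ and $\tau X$ have i.i.d. cells. By Lemma A.1, on either input $F$ is within $O^*(1/n)$ of $\Phi^X$ on average. Write $\Phi^X(\cdot)_i=\phi_i(y)$ as a function of the centred word $y$ of length $2R+1$, ignoring entries outside the string.

For $|t|<n$, the point mass at $t$ is $(1/n)$-admissible, since $0$ is a period. The corresponding shuffle is a cyclic shift and preserves the law of $X$. For an i.i.d. word $y$, estimate (5) therefore gives
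$$\operatorname{avg}_i\mathbb E\,\mathrm{TV}(\phi_i(y),\phi_{i+t}(y))=O^*(1/n), \tag{11}$$
uniformly in $|t|<n$.

Extend $X$ independently to $\mathbb Z^2$. Let $y^{\rm h}$ and $y^{\rm v}$ be the horizontal and vertical words centred at $u=(r,c)$. Draw $r',c'$ independently and uniformly from $\{0,\dots,n-1\}$, and set
$$Z=\phi_{nr+c'}(y^{\rm h}),\qquad Z'=\phi_{nc+r'}(y^{\rm v}).$$
The two indices are independent uniform positions, and the two words share only their centre. Hence $Z$ and $Z'$ are conditionally i.i.d. given $X_u$.

Outside a boundary of relative size $O(R/n)$, the local predictions in the two views are $\phi_{nr+c}(y^{\rm h})$ and $\phi_{nc+r}(y^{\rm v})$. Summing (11) over $|t|<n$ with weight $1/n$ shows that they are within $O^*(1/n)$ of $Z$ and $Z'$ on average. A small $\gamma$ gives the first claim.

Put $\psi(X_u)=\mathbb E[Z'\mid X_u]$. Conditional independence and convexity give $\mathbb E\,\mathrm{TV}(Z,\psi(X_u))\le\mathbb E\,\mathrm{TV}(Z,Z')$. Therefore
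$$\mathbb E\,\mathrm{TV}(F(X)_u,\psi(X_u))\le\mathbb E\|F(X)-F^\tau(X)\|+2n^{-\gamma}.$$
The rule $\psi$ has accuracy at most $\mathrm{Acc}_0$, which proves (2). ∎

### A.8 Ancestral sampling: proof of Corollary 4.2

Sample symbols using shared exponential clocks, or equivalently shared Gumbel noise. Two distributions then give different symbols with probability at most twice their total variation distance (Angel & Spinka, 2019).

For fixed $T$, the sampler is itself a model in the sense of Section 3.1. Its state carries the current token embedding and a mask flag. At step $s$, it runs the denoiser and fills each masked cell with probability $1/(T-s+1)$. The coupling makes this update a Lipschitz local layer with noise. Thus Theorem 4.1 applies to the marginals $F_T$.

It remains to compare $F_T$ and $F_{T'}$ for $T'\ge T$, uniformly in $n$ and $x$. All denominators of the denoiser $f$ are at least $1/\Lambda$. Hence $\|f(y)-f(y')\|$ is at most a constant $C$ times the fraction of cells where $y$ and $y'$ differ.

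Give both samplers the same sampling noise and the same uniform reveal times $U_i\in(0,1)$. Let $y(t)$ and $y'(t)$ be their grids with the cells satisfying $U_i<t$ filled. Let $\epsilon(t)$ be the expected fraction of cells on which these grids differ.

A cell with $U_i=t$ is sampled using $y(\lfloor tT\rfloor/T)$ in one run and $y'(\lfloor tT'\rfloor/T')$ in the other. Unconditionally, these grids differ on an expected fraction at most $\epsilon(t)+2/T$. Their joint law given $U_i=t$ equals their joint law given $U_i\ge t$, an event of probability $1-t$. So, for almost every $t$,
$$\epsilon'(t)\le\frac{2C\,(\epsilon(t)+2/T)}{1-t}.$$

Grönwall's inequality gives $\epsilon(t)\le(2/T)(1-t)^{-2C}$. Therefore
$$\|F_T(x)-F_{T'}(x)\|\le\epsilon(1)\le\rho+2\rho^{-2C}/T\qquad(0<\rho<1).$$

Choose $\rho$ and $T_0$ so that this is at most $\varepsilon/8$ for $T=T_0$. Apply Theorem 4.1 with error $\varepsilon/8$ to $F_1,\dots,F_{T_0}$, and take the union of their exceptional sets. When $T_n>T_0$, passing from $F_{T_0}$ to $F_{T_n}$ changes $B_n$ by at most $\varepsilon/8$ and $\delta_n$ by at most $\varepsilon/4$. This proves (1). ∎

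### A.9 Examples: proof of Proposition 5.1

In each example, the value at cell $v$ is $x_v\in\{0,1\}$. The predicted probability of $1$ is the mean of the head outputs.

**1. Exceptional sizes.** Let $a$ be a large even integer. Use two heads with $w_0=1$. For $a^{2j-2}\le|d|<a^{2j}$, give them the weights
$$\tfrac13\big(2+\cos(2\pi d/a^j)\big),\qquad\tfrac13\big(2+\cos(2\pi d/a^{2j})\big).$$
At $n=a^j$, smaller offsets account for an $O(a^{-2})$ fraction of each sum. Thus the prediction at $(r,c)$ is
$$\operatorname{avg}_{r',c'}\,x_{r'c'}\Big[1+\tfrac14\cos\tfrac{2\pi(r'-r)}n+\tfrac14\cos\tfrac{2\pi(c'-c)}n\Big]+O(1/a).$$
The main term is $D_4$-equivariant, so $\delta_n=O(1/a)$.

If $x$ indicates the left half, the prediction is $\frac12+\frac1{4\pi}\sin(2\pi c/n)+O(1/a)$. A blind prediction is constant on that half. Hence $B_n$ exceeds a positive absolute constant when $a$ is large.

**2. Polynomial sensitivity.** Take $w_d=1$ for $d\in\{\pm1,\pm n\}$ and $w_d=n^{-3}$ otherwise. This head is rotary with $f=1$. Away from the boundary, it computes the mean of the four neighbours up to $O(1/n)$. Thus $\delta_n=O(1/n)$.

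Let $x$ be all ones on the left half and alternate by column on the right half. Cells containing $1$ have predictions near $1$ on the left and near $1/2$ on the right, in each colour class. So $B_n=\Omega(1)$.

**3. Two-dimensional offsets.** The weight $\big(3+(-1)^{r'-r}+(-1)^{c'-c}\big)/5$ is $D_4$-invariant, so $\delta_n=0$. Let $x$ indicate the even columns of the top half. The prediction is $(3+(-1)^c)/12+O(1/n)$. In the bottom half every symbol is $0$, and each colour class contains both column parities in nearly equal proportions. So $B_n=\Omega(1)$.

**4. Colour.** Take $w_d=1$ for even $d$ and $w_d=1/2$ for odd $d$. For odd $n$, the weight depends only on whether two cells share a colour, so $\delta_n=0$. If $x$ indicates one colour class in the top half, the predictions on the two colours are $1/3+O(1/n)$ and $1/6+O(1/n)$. ∎
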